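# Online EM Escapes the Local Maxima that Trap Variance-Reduced EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced Expectation Maximization (EM) algorithms, such as `SPIDER-EM`, remove the sampling noise of `Online EM` in order to reach a stationary point sooner. We prove that this noise can be what finds the maximum likelihood estimate.

Consider $n$ observations from $\frac12\mathcal N(\theta_\star,I_d)+\frac12\mathcal N(-\theta_\star,I_d)$ with $d\ge n\log^3n$, and set $\lambda=\|\theta_\star\|^2\sqrt{n/d}$. For $1\ll\lambda\ll\sqrt d$, almost every labelling of the data carries a local maximum of the likelihood. Started from a random labelling, `EM`, `iEM`, `sEM-vr`, `FIEM` and `SPIDER-EM` never change a label. From the same point, `Online EM` with unit step size, omitting a small random fraction of the data at each iteration, recovers every label in $O(\log n)$ iterations once $\lambda^2\ge(2+\epsilon)\log n$. This is the information-theoretic threshold, including the constant. Switching to `SPIDER-EM` then yields the global maximizer. Under a stronger signal condition, `Online EM` with small minibatches and small steps escapes from every spurious local maximum.

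## 1 Introduction

The EM algorithm [12] fits a latent variable model by alternating an E-step, which averages $n$ conditional expectations, and an M-step. When $n$ is large, `Online EM` [6] replaces the average by a minibatch estimate. The noise of this estimate is usually treated as a defect. It is removed by a table of past E-steps in `iEM` [24], and by control variates in `sEM-vr` [8], `FIEM` [15] and `SPIDER-EM` [13]. The last of these, due to Fort, Moulines and Wai, reaches an $\epsilon$-approximate stationary point with $n+\sqrt n\,O(\epsilon^{-1})$ conditional expectations.

Such bounds do not say which stationary point is reached, and experiments suggest that this depends on the algorithm. Liang and Klein [19] found that online updates can end at better solutions than batch EM. Fort et al. [13] observed batch EM stalling below its stochastic variants, and they run two epochs of `Online EM` before switching the control variate on. This raises two questions. Can sampling noise provably lead to the global maximum where batch EM fails? If so, does the benefit survive variance reduction?

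We answer the first question positively and the second negatively. The setting is the standard test case of EM theory, the symmetric two-component Gaussian mixture, with more parameters than observations. The contributions are as follows.

- **Variance reduction preserves the traps of batch EM** (Theorem 1). This holds for a general class of control variates, all step sizes in $[0,1]$, and every realization of the minibatches.
- **`Online EM` leaves these traps at the optimal threshold** (Theorem 2). It needs no spectral initialization, sample splitting, restart or correction term.
- **With a stronger signal, it leaves every spurious local maximum** (Theorem 3), including one chosen adversarially after seeing the data.
- **`Online EM` followed by `SPIDER-EM` computes the global maximizer** (Corollary 4), although the likelihood has $(1-o(1))2^n$ local maxima.

Earlier guarantees for EM in this model need more observations than parameters. They use a warm start [3], fresh data at each iteration [10], or a random start with $n\gtrsim d\log^3d$ [27]. For $d\gg n$, the optimal threshold was found by Ndaoud [23]. It is attained by methods built on a spectral step and the diagonal-deleted Gram matrix [1, 23], and by semidefinite programming [9].

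The closest work is that of Silva-Sánchez and Lederman [25] and Lederman et al. [17]. They showed that the influence of a point on its own centroid freezes Lloyd's algorithm in high dimension, and Theorem 1 rests on their mechanism. They also proved that Hartigan's algorithm has no incorrect fixed point when, in our notation, $\lambda\gtrsim n$ [17]. A Hartigan-type modification of EM is studied in [14]. A benefit of minibatch noise in phase retrieval was observed through dynamical mean-field theory in [22]. To our knowledge, Theorem 2 is the first guarantee for an unmodified EM-type iteration at the optimal threshold, from an uninformative start, with $d\gg n$.

**Notations.** Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Inequalities are asserted for $n$ large enough. We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $1_B$ for the indicator vector of $B$. For a projector $P$, set $P^\perp=I-P$. The function $\tanh$ acts entrywise, and $Z$ is a standard normal variable with density $\varphi$. The constants $c,C>0$ may change from line to line and depend only on the fixed constants of the statement being proved.

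## 2 EM and its Variants on a High-Dimensional Mixture

The observations are
$$y_i=\eta_i\theta_\star+\xi_i,\qquad i=1,\dots,n,$$
where the labels $\eta_i$ are uniform on $\{\pm1\}$, the $\xi_i$ are $\mathcal N(0,I_d)$, and all are independent. Let $Y$ and $\Xi$ be the matrices with rows $y_i$ and $\xi_i$. Set
$$R=\|\theta_\star\|,\qquad D=\sqrt{d/n},\qquad \lambda=R^2/D .$$

**H1.** $d\ge n\log^3n$, $\ \lambda\to\infty$, and $\lambda=o(\sqrt d)$.

Up to a constant, the normalized negative log-likelihood is
$$F(\theta)=\tfrac12\|\theta\|^2-\frac1n\sum_{i=1}^n\log\cosh\langle\theta,y_i\rangle .$$
The per-sample conditional expectation is $\bar s_i(\theta)=\tanh(\langle\theta,y_i\rangle)\,y_i$, and the M-step is the identity. Thus EM iterates $\bar s=n^{-1}\sum_i\bar s_i$, and $\nabla F(\theta)=\theta-\bar s(\theta)$. The misclassification rate is
$$\operatorname{err}(\theta)=\min_{\pm}\ n^{-1}\#\{i:\pm\eta_i\langle\theta,y_i\rangle\le0\}.$$

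`Online EM` with step size $\gamma$ is
$$\theta_{k+1}=(1-\gamma)\theta_k+\frac\gamma b\sum_{i\in B_{k+1}}\bar s_i(\theta_k).\tag{1}$$
The minibatches $B_k$ have size $b$ and are sampled uniformly, independently of each other and of the data.

**Variance-reduced schemes.** We use this name for any recursion
$$\theta_{k+1}=(1-\gamma_{k+1})\theta_k+\gamma_{k+1}\mathsf S_{k+1},\qquad \mathsf S_{k+1}=\sum_{i=1}^n\sum_{l\le k}w_{k,i,l}\,\bar s_i(\theta_l),$$
whose step sizes $\gamma_k\in[0,1]$ and weights, possibly random and adaptive, satisfy
$$\sum_{l}w_{k,i,l}=\frac1n\quad\text{for every }i,\qquad\qquad \sum_{i,l}|w_{k,i,l}|\le d.\tag{2}$$
The first condition says that $\mathsf S_{k+1}$ is exact when the E-steps do not change. `Online EM` violates it. It holds for `EM` and `iEM`, whose total absolute weight is $1$, and for `sEM-vr` and `FIEM`, whose total is at most $3$. It also holds for `SPIDER-EM` with inner loop length $k_{\rm in}\le n$, whose total is at most $2k_{\rm in}$.

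**Cells.** For a labelling $z\in\{\pm1\}^n$ and a margin $\kappa>0$, set
$$\theta(z)=n^{-1}Y^\top z,\qquad \mathcal C_z(\kappa)=\{\theta:\ z_i\langle\theta,y_i\rangle\ge\kappa\ \text{ for all }i\}.$$
The usual random-partition initialization is $\theta(z)$ with $z$ uniform. In the theorems below, a *random labelling* is uniform and independent of the data and the minibatches.

**Self-influence.** Let $u=Y\theta_\star/R$, and let $x_i$ be the component of $y_i$ orthogonal to $\theta_\star$. The $x_i$ are standard Gaussian on $\theta_\star^\perp$ and independent of $(\eta,u)$. Let $X$ have rows $x_i$, and set $W=XX^\top-dI$. Then $YY^\top=dI+uu^\top+W$. Hence, for $\theta=Y^\top v/b$,
$$\langle\theta,y_i\rangle=\frac db\,v_i+\frac{u_i}R\langle\theta,\theta_\star\rangle+\frac1b(Wv)_i,\qquad \langle\theta,\theta_\star\rangle=\frac Rb\langle u,v\rangle .\tag{3}$$
The three terms are the influence of $y_i$ on itself, the signal, and the interference of the other points. For $b\asymp n$, the first has order $D^2$ and the third has order $D$.

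## 3 Escape from Local Maxima

**Variance reduction keeps the traps.**

> **Theorem 1.** Assume H1 and let $z$ be a random labelling. The following hold w.h.p.
>
> 1. The cell $\mathcal C_z(D^2/2)$ contains $\theta(z)$ and a strict local maximizer of the likelihood.
> 2. Every variance-reduced scheme started in this cell stays in it forever, and $\operatorname{err}(\theta_k)=\frac12-o(1)$ for all $k$.
> 3. The likelihood has at least $(1-o(1))2^n$ strict local maximizers.

**Convergence analysis of `Online EM`.** The main result starts from the same cell. The initial point may be $\theta(z)$, the spurious maximizer itself, or any iterate of a trapped `SPIDER-EM` run.

> **Theorem 2.** Assume H1 and fix $p,\epsilon\in(0,1)$. Let $z$ be a random labelling and let $\theta_0$ be any point of $\mathcal C_z(D^2/2)$. Run (1) with $\gamma=1$ and minibatches of size $b=\lfloor pn\rfloor$, each sampled without replacement.
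>
> There is a constant $C_p$ such that, for $k_\star=\lceil C_p\log n\rceil$, w.h.p.
> $$\operatorname{err}(\theta_{k_\star})\le\exp\big(-(1-\epsilon)\,p\lambda^2/2\big).$$
> If moreover $(1-\epsilon)p\lambda^2>2\log n$, then w.h.p. $\theta_{k_\star}\in\pm\,\mathcal C_\eta(3\log d)$.

The excluded value $p=1$ is batch EM, which is trapped.

The next result allows small step sizes and adversarial starting points. Call $\theta$ *decided* if $|\langle\theta,y_i\rangle|\ge1$ for at least $n/4$ indices.

> **Theorem 3.** Assume H1, fix $C_0$, and suppose $d\le n^{C_0}$. Run (1) with $\gamma\in(0,1]$ and minibatches sampled with replacement. Set $m=b/\gamma$ and assume
> $$b\ge\log^2n,\qquad m\le C_0\sqrt n,\qquad \lambda\ge\sqrt{n/m}\,\log^3n .$$
> Let $\theta_0$ be any decided point with $\|\theta_0\|\le2\sqrt d$, chosen as a function of the data. Then, for $k_\star=\lceil n\log n/b\rceil$, w.h.p. $\theta_{k_\star}\in\pm\,\mathcal C_\eta(3\log d)$.
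>
> Moreover, w.h.p. every local maximizer of the likelihood is an admissible $\theta_0$.

> **Corollary 4.** Assume H1 and $\lambda^2\ge(2+\epsilon)\log n$ for a fixed $\epsilon>0$. Run `Online EM` for $k_\star$ iterations, either as in Theorem 2 with $p>2/(2+\epsilon)$, or under the conditions of Theorem 3. Then switch to `EM`, or to `sEM-vr` or `SPIDER-EM` with a constant step size in $(0,1]$ and $k_{\rm in}\le n$. W.h.p. the iterates converge geometrically to a global maximizer of the likelihood, which is unique up to sign.

**Optimality.** Specialized to $d\ge n\log^3n$, Theorems 2, 7 and 8 of [23] give three lower bounds on the minimax expected error.

- The misclassification rate cannot tend to zero if $\lambda$ is bounded.
- When $\lambda\to\infty$, it is at least $\exp(-(1+o(1))\lambda^2/2)$.
- The expected number of errors cannot tend to zero if $\lambda^2\le(2-\epsilon)\log n$.

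Since $p$ may be arbitrarily close to $1$, Theorem 2 attains all three limits in probability. By Theorem 1, batch and variance-reduced EM fail from the same start for all $\lambda=o(\sqrt d)$.

**Proof sketch.** A point omitted from a minibatch has $v_i=0$ in (3), so its next label is free of self-influence. A control variate restores the weight $1/n$ of that point, and with it the trap.

The main difficulty in Theorem 2 is that the initial correlation with $\eta$ is only $n^{-1/2}$. It must be followed for a growing number of iterations that reuse the same data, through a nonlinearity that is nearly a sign function. We proceed in three steps.

1. Resampling gives each iterate a large component outside the span of the previous ones. This component sees a fresh Gaussian vector, which smooths the nonlinearity.
2. After $t$ iterations, each label is a function of $t$ Gaussian observations of $\eta_i$ and of $O(t^2)$ shared coefficients. We bound deviations uniformly over all values of these coefficients, so they never have to be computed.
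3. The newest observation multiplies the correlation by a factor of order $\lambda$. A total variation bound shows that the older observations are too weak to cancel this gain.

The conditioning technique is due to Bolthausen [5] and Bayati and Montanari [4]. Viewing iterates as Gaussian observations of the signal appears in [7], and conditioning over logarithmically many steps from a random start appears in [18], for approximate message passing. Theorem 3 instead treats the iterate as a sample compression scheme in the sense of [20].

**Choice of $b,\gamma$ and complexity bounds.** Both escape phases use $O(n\log n)$ conditional expectations, and Theorem 2 uses $O(\log n)$ M-steps. Theorem 3 covers the minibatch size $b=\lceil\sqrt n\rceil$ of [13], with any fixed $\gamma$, when $\lambda\ge n^{1/4}\log^3n$. This is well inside the range of Theorem 1, since $\sqrt d\ge\sqrt n$. After the switch, each EM iteration multiplies the distance to the maximizer by at most $8d^{-5}$.

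## 4 Conclusions

On a high-dimensional mixture, minibatch noise takes EM from an uninformative local maximum to the global one at the optimal signal strength, and variance reduction removes this ability. The results justify running `Online EM` before `SPIDER-EM`.

They are asymptotic, and concern two symmetric components with known covariance. They do not cover the low-dimensional experiment of [13], free means, or more components. We have also not obtained the optimal threshold for small step sizes or adversarial starts, where Theorem 3 loses a factor $n^{1/4}$ in $\lambda$, up to logarithms.

---

# Supplementary Material

## 5 Guarantees for Exact Recovery in High Dimension

| Algorithm | Start | Condition | Outcome |
|---|---|---|---|
| Lloyd [21] | better than random | $\lambda\gtrsim D\log n$ | exact recovery |
| Hartigan [17] | arbitrary | $\lambda\gtrsim n$ | exact recovery |
| Diagonal-deleted Lloyd [23] | spectral | $\lambda^2\ge(2+\epsilon)\log n$ | exact recovery |
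| Batch or variance-reduced EM (Theorem 1) | random labelling | $1\ll\lambda\ll\sqrt d$ | error $\frac12-o(1)$ |
| `Online EM` (Theorem 2) | random labelling | $\lambda^2\ge(2+\epsilon)\log n$ | exact recovery |
| `Online EM` (Theorem 3) | any local maximum | $\lambda\ge n^{1/4}\log^3n$ | exact recovery |

## 6 General Results

Since $\log d=\log n+2\log D$, H1 implies
$$\log d=o(D),\qquad D=o(R^2),\qquad R^2=o(d/\sqrt n).\tag{4}$$
The singular values of $X$ lie within $\sqrt n+x$ of $\sqrt{d-1}$ with probability at least $1-2e^{-x^2/2}$ [11, Theorem II.13]. Hence the event
$$\mathcal R=\Big\{\|W\|\le3\sqrt{nd},\quad \max_i|u_i-R\eta_i|\le2\sqrt{\log n}\Big\}$$
holds w.h.p. We work on $\mathcal R$ throughout. On this event, uniformly in $i$,
$$\eta_iu_i=(1+o(1))R,\qquad \tfrac d2\le\|y_i\|^2\le2d,\qquad \tfrac d2I\preceq XX^\top\preceq2dI,\qquad\|W\|=o(nR^2).$$

We use two known facts. The pseudo-dimension of a function class is the VC dimension of its subgraphs.

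**Lemma 5.**

(a) Let $U_1,\dots,U_n$ be independent, not necessarily identically distributed. Let $\mathcal F$ be a class of $[-1,1]$-valued functions with pseudo-dimension at most $V\ge1$, and set $S=\sup_{f\in\mathcal F}|\sum_i(f(U_i)-\mathbb Ef(U_i))|$. Then
$$\mathbb ES\le C\sqrt{Vn},\qquad \mathbb P(S\ge\mathbb ES+x\sqrt n)\le e^{-x^2/2}.$$

(b) Suppose a class of sets has $N_1$ real parameters, and membership is decided by at most $N_2$ arithmetic operations, comparisons and evaluations of $\exp$. Then its VC dimension is $O(N_1^2N_2^2)$.

Part (a) is the standard combination of symmetrization, the entropy bound for VC-subgraph classes and chaining [26, Sections 2.2, 2.3, 2.6], with the bounded differences inequality. Part (b) is the Karpinski–Macintyre bound [16]; see [2, Theorem 8.14].

**Lemma 6.** Let $\kappa\ge3\log d$ and suppose $\theta(z)\in\mathcal C_z(\kappa+1)$. Then:

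- every variance-reduced scheme started in $\mathcal C_z(\kappa)$ stays there;
- this cell contains exactly one stationary point $\hat\theta(z)$, which is a strict local minimizer of $F$;
- the second-stage algorithms of Corollary 4, started in the cell, converge geometrically to $\hat\theta(z)$.

*Proof.* In the cell, $|\tanh\langle\theta,y_i\rangle-z_i|\le2e^{-2\kappa}\le2d^{-6}$. If $\theta_0,\dots,\theta_k$ lie in the cell, (2) gives
$$|\langle\mathsf S_{k+1}-\theta(z),y_j\rangle|\le d\cdot2d^{-6}\cdot2d\le1\qquad\text{for all }j.$$
So $\mathsf S_{k+1}$ lies in the cell, and by convexity so does $\theta_{k+1}$.

In the cell, the Jacobian $\operatorname{sech}^2(\langle\theta,y_i\rangle)y_iy_i^\top$ of $\bar s_i$ has norm at most $8d^{-5}$. Thus $\bar s$ is a contraction of this closed convex set, and $\nabla^2F\succ0$ on it. This proves the second claim.

By (2) again, $\|\mathsf S_{k+1}-\hat\theta(z)\|\le8d^{-4}\max_l\|\theta_l-\hat\theta(z)\|$, where $l$ ranges over the iterates used by $\mathsf S_{k+1}$. For the listed algorithms these are among the last $k_{\rm in}+1$ iterates. Each new distance to $\hat\theta(z)$ is therefore at most $1-\gamma/2$ times the largest of the last $k_{\rm in}+1$ distances. ∎

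**Lemma 7.** Fix $\delta\in(0,1)$ and $p\in(0,1]$. Let $B$ be a set of size $b=\lfloor pn\rfloor$, independent of the data, and define
$$\mathcal D(B)=\big\{i:\ \eta_i\big(W(1_B\odot\eta)\big)_i<-(1-\delta)bR^2\big\}.$$
Then $\mathbb E\big[|\mathcal D(B)|\,1_{\mathcal R}\big]\le n\exp\big(-((1-\delta)^2-o(1))\,p\lambda^2/2\big)$.

*Proof.* Condition on $(\eta,B,x_i)$. We may assume $|W_{ii}|\le3\sqrt{nd}$, which depends only on $x_i$ and holds on $\mathcal R$. Then $W_{ii}=o(bR^2)$ and $\|x_i\|^2=(1+o(1))d$. The remaining sum $\sum_{j\in B\setminus\{i\}}\eta_j\langle x_i,x_j\rangle$ is centered Gaussian with variance at most $b\|x_i\|^2$. Apply the Gaussian tail bound, using $bR^4/d=(1+o(1))p\lambda^2$. ∎

## 7 Proofs of Theorem 1 and Corollary 4

### 7.1 Proof of Theorem 1

By (3),
$$z_i\langle\theta(z),y_i\rangle=D^2+n^{-1}z_iu_i\langle u,z\rangle+n^{-1}z_i(Wz)_i .$$
Condition on the data. Since $\langle u,z\rangle=O_{\mathbb P}(R\sqrt n)$, the second term is $O_{\mathbb P}(R^2/\sqrt n)=o_{\mathbb P}(D^2)$, uniformly in $i$. The rows of $W$ have norm at most $3\sqrt{nd}$. By Hoeffding's inequality, w.h.p. the third term is at most $6D\sqrt{\log n}=o(D^2)$ in absolute value for all $i$.

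Hence $\theta(z)\in\mathcal C_z(D^2/2+1)$ w.h.p., and Lemma 6 applies. In this cell, $\operatorname{err}=\frac12-|\langle z,\eta\rangle|/(2n)$. This proves the first two claims. By Markov's inequality, w.h.p. over the data the first claim holds for a proportion $1-o(1)$ of all labellings. Their cells are disjoint, which proves the third. ∎

### 7.2 Proof of Corollary 4

By Theorem 2 or 3, the first stage ends in $\pm\mathcal C_\eta(3\log d)$. It remains to show that Lemma 6 applies to $\eta$, and that $\pm\hat\theta(\eta)$ are the only global minimizers of $F$. Replacing $y_i$ by $\eta_iy_i$ changes neither $F$ nor $\bar s_i$, so take $\eta=\mathbf 1$.

Choose $\delta\in(0,1)$ with $(1-\delta)^2(2+\epsilon)>2$. By Lemma 7, w.h.p. $\mathcal D(\{1,\dots,n\})$ is empty. With $H=uu^\top+W$, we then have $(H\mathbf 1)_i\ge\delta nR^2/2$ for all $i$. In particular $\theta(\eta)\in\mathcal C_\eta(D^2)$, so Lemma 6 applies. Also $n\|\theta(\eta)\|^2\ge d$.

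We claim that $1_S^\top H1_{S^c}\ge\delta nR^2|S|/8$ whenever $|S|\le n/2$.

- If $|S|\le\delta n/8$, the left side equals $1_S^\top H\mathbf 1-1_S^\top H1_S$, which is at least $|S|\,(\delta nR^2/2-2R^2|S|-\|W\|)$.
- Otherwise it is at least $(1-o(1))R^2|S|n/2-\|W\|\,|S|\sqrt{8/\delta}$.

In both cases the claim follows from $\|W\|=o(nR^2)$. Consequently, if $z$ or $-z$ differs from $\eta$ exactly on such a set $S$,
$$\frac n2\big(\|\theta(\eta)\|^2-\|\theta(z)\|^2\big)=\frac2n1_S^\top H1_{S^c}\ge\frac{\delta R^2|S|}4 .$$

Expanding the product of hyperbolic cosines gives
$$e^{-nF(\theta)}\ \propto\ \sum_z\exp\Big(\frac n2\big(\|\theta(z)\|^2-\|\theta(\eta)\|^2\big)-\frac n2\|\theta-\theta(z)\|^2\Big).$$
By (4), the terms with $z\ne\pm\eta$ sum to at most $2\big((1+e^{-\delta R^2/4})^n-1\big)\le d^{-3}$.

Let $\theta$ be a global minimizer of $F$, which exists by coercivity, with its sign chosen so that $\langle\theta,\theta(\eta)\rangle\ge0$. The term $z=-\eta$ is then at most $e^{-d/2}$. The whole sum is at least $1$, by comparison with its value at $\theta(\eta)$. So $\exp(-n\|\theta-\theta(\eta)\|^2/2)\ge1-2d^{-3}$, which gives $\|\theta-\theta(\eta)\|\le1/d$. Thus $\theta$ is a stationary point in $\mathcal C_\eta(3\log d)$, and $\theta=\hat\theta(\eta)$. ∎

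## 8 Proof of Theorem 2

We write $p$ for $b/n$, which only affects $o(1)$ terms. It suffices to study the sequence
$$q_1=z,\qquad v_t=1_{B_t}\odot q_t,\qquad\theta_t=Y^\top v_t/b,\qquad q_{t+1}=\tanh(Y\theta_t).\tag{5}$$
Indeed, the actual algorithm has $q_1=\tanh(Y\theta_0)$, whose entries are within $2e^{-D^2}$ of those of $z$. Each iteration is Lipschitz in $\theta$ with constant at most $\|YY^\top\|/b\le d$. After $k_\star=O(\log n)$ iterations, the two values of any $\langle\theta_{k_\star},y_i\rangle$ differ by at most $4d^{k_\star}e^{-D^2}$, which is $o(1)$ by (4).

Set $T=\lceil\log n\rceil$ and $M_t=\langle\theta_t,\theta_\star\rangle$.

### 8.1 Preliminary lemmas

Let $e_1,\dots,e_T$ be the Gram–Schmidt orthonormalization of $v_1,\dots,v_T$. If $v_t$ lies in the span of the earlier $e_s$, choose $e_t$ by any fixed rule. Let $r_1,\dots,r_T$ be the orthonormalization of $Y^\top e_1,\dots,Y^\top e_T$. Let $P_t$ and $Q_t$ be the projectors onto the first $t$ vectors of these two families. Note that $\theta_t=Q_t\theta_t$. Define
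$$\alpha_t=\langle\eta,e_t\rangle,\qquad\beta_t=\langle\theta_\star,r_t\rangle,\qquad\beta_{<t}=(\beta_1,\dots,\beta_{t-1}).$$

**Lemma 8.** On an extended probability space there are independent standard Gaussian vectors $g'_t\in\mathbb R^d$ and $g_t\in\mathbb R^n$, $t\le T$, such that
$$Q_{t-1}^\perp\Xi^\top e_t=Q_{t-1}^\perp g'_t,\qquad P_t^\perp\Xi r_t=P_t^\perp g_t .$$
They are independent of $(\eta,z,(B_s)_s)$, and $g'_t$ is independent of $Q_{t-1}$.

*Proof.* Condition on $(\eta,z,(B_s)_s)$ and reveal $\Xi^\top e_1,\ \Xi r_1,\ \Xi^\top e_2,\ \Xi r_2,\dots$ in this order. Because $\theta_t=Q_t\theta_t$, each query vector is determined by the earlier answers.

Let $P$ and $Q$ project onto the queries made so far. We claim that, given the answers, the block $P^\perp\Xi Q^\perp$ is standard Gaussian on the corresponding subspace of matrices. This holds initially. The unknown part of the next answer is one row or one column of the block, in an orthonormal basis determined by the past. It is therefore standard Gaussian on the range of $Q^\perp$ or $P^\perp$, and independent of the remaining block. The claim follows by induction.

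Complete each such row or column by an independent standard Gaussian on the range of $Q$ or $P$. The resulting vector is standard Gaussian conditionally on the whole past. ∎

Put $\rho_t=\|Q_{t-1}^\perp Y^\top e_t\|$ and $\sigma_t=\langle\theta_t,r_t\rangle$. Then
$$\rho_tr_t=Q_{t-1}^\perp(g'_t+\alpha_t\theta_\star),\qquad\sigma_t=\rho_t\langle v_t,e_t\rangle/b .\tag{6}$$
Also $Yr_s=g_s+\beta_s\eta+P_s(\Xi r_s-g_s)$. So, if $v_1,\dots,v_t$ are linearly independent, there are scalars $c_{ts},c'_{ts}$, with $c_{tt}=\sigma_t$, such that
$$Y\theta_t=\sum_{s\le t}c_{ts}(g_s+\beta_s\eta)+\sum_{s\le t}c'_{ts}v_s.\tag{7}$$

We now treat these scalars as free parameters. For a deterministic array $\pi=(c_{sl},c'_{sl},\beta_l)_{l\le s\le t}$, define $v_1^\pi=v_1$ and
$$f_s^\pi=\sum_{l\le s}c_{sl}(g_l+\beta_l\eta)+\sum_{l\le s}c'_{sl}v_l^\pi,\qquad v_{s+1}^\pi=1_{B_{s+1}}\odot\tanh f_s^\pi .$$
At the realized value of $\pi$, (7) gives $f_t^\pi=Y\theta_t$. Let $\mathbb E'$ denote expectation given $(z,(B_s)_s)$, and let $\mathbb E''$ denote integration over $g_t$ alone. Both are taken with $\pi$ fixed.

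**Lemma 9.** Let $\phi_i^\pi$ be either $\eta_i\tanh f_{t,i}^\pi$ or $\tanh^2f^\pi_{t,i}$, and let $\mathbb E^\circ$ be either $\mathbb E'$ or $\mathbb E''$. Then
$$\mathbb E\sup_\pi\Big|\sum_i(\phi_i^\pi-\mathbb E^\circ\phi_i^\pi)\Big|\le Ct^4\sqrt n.\tag{8}$$
Moreover, for every $\pi$ with $\beta_t=0$,
$$\big|\mathbb E'[\eta_i\tanh f^\pi_{t,i}]\big|\le\|\beta_{<t}\|.\tag{9}$$

*Proof.* The variable $\phi_i^\pi$ is a function of the $i$th coordinates of $\eta$, $z$, $g_s$ and $1_{B_s}$, $s\le t$. Under either conditioning, these inputs are independent across $i$. The function has $O(t^2)$ parameters and is computed by $O(t^2)$ arithmetic operations and exponentials. By Lemma 5(b) the pseudo-dimension is $O(t^8)$, and Lemma 5(a) gives (8).

Given $z$ and the minibatches, $\tanh f_{t,i}^\pi=\Phi_i(G_i+\eta_i\beta)$ for a fixed function with $|\Phi_i|\le1$, where $G_i\sim\mathcal N(0,I_t)$ is independent of $\eta_i$. The left side of (9) therefore equals $\frac12|\mathbb E\Phi_i(G_i+\beta)-\mathbb E\Phi_i(G_i-\beta)|$. This is at most the total variation distance between $\mathcal N(\beta,I_t)$ and $\mathcal N(-\beta,I_t)$, which is at most $\|\beta\|$. ∎

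Set $\omega=\min(\lambda,\log n)^{1/8}$, so that $\omega\to\infty$. W.h.p. the following hold for all $t\le T$.

- **(E1)** $|\alpha_1|\ge1/\omega$.
- **(E2)** $\|Q_{t-1}^\perp g'_t\|^2\in[d/2,2d]$, $\ |\langle Q_{t-1}^\perp\theta_\star,g'_t\rangle|\le\omega tR$, and $\|g_t\|\le2\sqrt n$.
- **(E3)** The suprema in (8) are at most $\omega t^6\sqrt n$.
- **(E4)** $|\langle\eta,v_{t+1}-pq_{t+1}\rangle|\le\omega t\sqrt n$, $\ \|P_t(v_{t+1}-pq_{t+1})\|\le n^{1/4}$, and $\|v_{t+1}\|^2\ge p\|q_{t+1}\|^2-n^{3/4}$.

Indeed, $\alpha_1$ is a normalized sum of $b$ independent signs, which gives (E1). Gaussian tail bounds give (E2), and Markov's inequality gives (E3).

For (E4), note that $1_{B_{t+1}}$ is independent of $(\eta,q_{t+1},P_t)$, with mean $p\mathbf 1$ and covariance at most $I$. The three deviations therefore have second moments at most $n$, $t$ and $n$. Chebyshev's inequality and a union bound conclude.

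### 8.2 Growth of the correlation

**Proposition 10.** Fix $K\ge1$ and let $\tau=\min\{t\ge1:|M_t|\ge KD\}$. On (E1)–(E4), we have $\tau<T$ and $\|q_\tau\|^2=n-o(n)$.

*Proof.* Set $\alpha_0=0$. We prove by induction that, for $t\le\min(\tau,T)$,
$$\|q_t\|^2\ge n-o(n),\qquad\langle v_t,e_t\rangle^2\ge p(1-p)n/2,\qquad|\alpha_t|\ge\sqrt\lambda\,|\alpha_{t-1}|,\tag{10}$$
and that, for $t<\min(\tau,T)$,
$$\frac{\lambda|\alpha_t|}{4\sqrt n}\le|\beta_t|\le\frac{2\lambda|\alpha_t|}{\sqrt n},\qquad|\beta_t|\le L.\tag{11}$$
The constant $L$ is chosen below, and all $o(\cdot)$ terms are uniform in $t$.

Clearly (10) holds at $t=1$. Let $t<\min(\tau,T)$, and assume (10) up to $t$ and (11) up to $t-1$. Then $v_1,\dots,v_t$ are linearly independent, and $|\alpha_t|\ge\lambda^{(t-1)/2}/\omega$. Using $t^6\le64^{t-1}$ and summing geometric series, we obtain
$$\omega t^6\le\lambda^{1/4}|\alpha_t|,\qquad\|\beta_{<t}\|\le\min\Big(2L,\ 4\sqrt{\lambda/n}\,|\alpha_t|\Big).\tag{12}$$

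*Step 1: proof of (11) at time $t$.* We have $\|Q_{t-1}^\perp\theta_\star\|^2=R^2-\|\beta_{<t}\|^2=(1-o(1))R^2$. Since $R\ge\sqrt\lambda$, (12) gives $\omega tR=o(|\alpha_t|R^2)$. So (6) and (E2) yield
$$\rho_t\beta_t=(1+o(1))\alpha_tR^2,\qquad\rho_t^2=\|Q_{t-1}^\perp g'_t\|^2+(1+o(1))\alpha_t^2R^2.\tag{13}$$
In particular $\rho_t^2\ge d/2$, and then $\sigma_t\ge cD$ by (6) and (10).

Since $t<\tau$,
$$\|\theta_t\|^2=M_t^2/R^2+\|X^\top v_t\|^2/b^2\le3D^2/p .$$
Expanding $M_t=\sum_{s\le t}\langle\theta_t,r_s\rangle\beta_s$ gives $\sigma_t|\beta_t|\le KD+\|\theta_t\|\,\|\beta_{<t}\|$. Hence
$$|\beta_t|\le C_1(K+\|\beta_{<t}\|),\tag{14}$$
where $C_1$ depends only on $p$. Take $L=2C_1K$.

By (12) and (14), $\beta_t=O(1)$. If $\alpha_t^2R^2\ge d$, then (13) would give $|\beta_t|\ge R/3\to\infty$. So $\alpha_t^2R^2<d$ and $\rho_t^2\in[d/2,4d]$. As $R^2/\sqrt d=\lambda/\sqrt n$, (13) gives the first part of (11). It follows that $\|\beta_{<t}\|\le16|\beta_t|/\sqrt\lambda$, and (14) gives $|\beta_t|\le L$.

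*Step 2: many points can respond to the signal.* Write (7) as
$$Y\theta_t=a+\sigma_t(g_t+\beta_t\eta).$$
For $i\notin B_t$ the self-influence term in (3) vanishes. The restriction of $Y\theta_t$ to these indices therefore has norm at most
$$\|u\|\,|M_t|/R+\|W\|\,\|v_t\|/b\le CD\sqrt n .$$
Together with $\sigma_t\ge cD$, (E2) and $|\beta_t|\le L$, this gives $\sum_{i\notin B_t}a_i^2\le Cn\sigma_t^2$. So there is a constant $L'$ such that at least $(1-p)n/2$ indices satisfy $|a_i|\le L'\sigma_t$.

*Step 3: amplification.* With $\sigma_t$ held fixed, let $\psi(x)=\mathbb E_Z\tanh(\sigma_t(x+Z))$. Since $\sigma_t\ge1$, restricting the following integral to $|w|\le1/\sigma_t$ gives
$$\psi'(x)=\int\sigma_t\operatorname{sech}^2(\sigma_tw)\,\varphi(w-x)\,dw\ \ge\ \varphi(|x|+1).$$

For fixed $\pi$, the vector corresponding to $a$ does not involve $g_t$. Applying (E3) with $\mathbb E''$ at the realized $\pi$ gives
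$$\Big|\langle\eta,q_{t+1}\rangle-\sum_i\eta_i\psi(a_i/\sigma_t+\beta_t\eta_i)\Big|\le\omega t^6\sqrt n .$$
Now replace $\beta_t$ by $0$ in this array, which leaves $a$ unchanged. Applying (E3) with both $\mathbb E''$ and $\mathbb E'$, and then (9), gives
$$\Big|\sum_i\eta_i\psi(a_i/\sigma_t)\Big|\le n\|\beta_{<t}\|+2\omega t^6\sqrt n .$$

Every difference $\eta_i[\psi(a_i/\sigma_t+\beta_t\eta_i)-\psi(a_i/\sigma_t)]$ has the sign of $\beta_t$. For the indices of Step 2, its absolute value is at least $\varphi(L+L'+1)|\beta_t|$. By (11) and (12),
$$|\langle\eta,q_{t+1}\rangle|\ge cn|\beta_t|-n\|\beta_{<t}\|-3\omega t^6\sqrt n\ \ge\ \sqrt n\,|\alpha_t|\big(c\lambda/4-4\sqrt\lambda-3\lambda^{1/4}\big).$$
By (E4), it follows that $|\langle\eta,v_{t+1}\rangle|\ge c\lambda\sqrt n\,|\alpha_t|$. On the other hand,
$$|\langle\eta,v_{t+1}\rangle|\le\|P_{t+1}\eta\|\,\|v_{t+1}\|\le\sqrt n\,(|\alpha_{t+1}|+2|\alpha_t|).$$
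Thus $|\alpha_{t+1}|\ge\sqrt\lambda\,|\alpha_t|$.

*Step 4: a new direction.* For every $x$ and $\sigma>0$, we have $\mathbb E_Z\operatorname{sech}^2(x+\sigma Z)\le1/\sigma$. So (E3) gives
$$\|q_{t+1}\|^2\ge n-n/\sigma_t-\omega t^6\sqrt n=n-o(n).$$
By (E4),
$$\langle v_{t+1},e_{t+1}\rangle^2=\|v_{t+1}\|^2-\|P_tv_{t+1}\|^2\ge p\|q_{t+1}\|^2-n^{3/4}-\big(p\|q_{t+1}\|+n^{1/4}\big)^2 .$$
The right side is $p(1-p)n-o(n)$. This proves (10) at $t+1$ and completes the induction.

If $\tau\ge T$, then $|\alpha_T|\ge\lambda^{(T-1)/2}/\omega>\sqrt n=\|\eta\|$, which is impossible. ∎

### 8.3 From weak to almost full recovery

Choose $K$ so that $144/(pK^2)=(1-p)/8$. If $M_\tau<0$, replace $(\theta_\star,\eta)$ by $(-\theta_\star,-\eta)$ from now on. This choice is known at time $\tau$, and it leaves $Y$, $\mathcal R$ and $\mathcal D(\cdot)$ unchanged. Thus $M_\tau\ge KD$.

Let $\mathcal E_t=\{i:\eta_i\langle\theta_t,y_i\rangle<M_t/2\}$, and suppose $M_t>0$. By (3), an index $i\in\mathcal E_t$ has either $\eta_iv_{t,i}<0$ or $|(Wv_t)_i|>bM_t/4$. Since $\|Wv_t\|^2\le9ndb$,
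$$|\mathcal E_t|\le\#\{i:\eta_iv_{t,i}<0\}+\frac{144\,nD^2}{pM_t^2}.\tag{15}$$

At time $\tau$ we have $\langle u,v_\tau\rangle>0$, so $\langle\eta,v_\tau\rangle\ge-o(n)$. Also $\sum_i(1-|q_{\tau,i}|)=o(n)$ by Proposition 10. Hence the first term of (15) is at most $b/2+o(n)$, and
$$|\mathcal E_t|\le\Big(\frac12-\frac{1-p}4\Big)n,\qquad M_t\ge KD\tag{16}$$
hold at $t=\tau$.

By Chebyshev's inequality, w.h.p. $|\mathcal E_t\cap B_{t+1}|\le p|\mathcal E_t|+n^{3/4}$ for all $\tau\le t\le k_\star$. Suppose (16) holds at time $t$. Outside $\mathcal E_t$ we then have $\eta_iq_{t+1,i}=1-o(1)$. Therefore
$$M_{t+1}\ge R^2\big(1-2|\mathcal E_t|/n-o(1)\big)\ge(1-p)\lambda D/4 ,$$
and (15) gives $|\mathcal E_{t+1}|\le p|\mathcal E_t|+o(n)$. So (16) persists, and $|\mathcal E_t|=o(n)$ for $t\ge\tau+T$. We conclude that w.h.p.
$$M_t\ge(1-o(1))R^2\qquad\text{for all }2T\le t\le k_\star.\tag{17}$$

### 8.4 The sharp exponent

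Take $\delta=\epsilon/4$ and set
$$\mathcal V_t=\{i:\eta_i\langle\theta_t,y_i\rangle<\delta R^2/4\}.$$
Let $\mathcal A_t$ be the event that $\mathcal R$ holds, $\tau<T$, and $M_s\ge(1-\delta/8)R^2$ for $2T\le s\le t$. These events decrease in $t$, and $\mathcal A_{k_\star}$ holds w.h.p. by (17).

Let $t>2T$ and $\Delta_t=1_{B_t}\odot\eta-v_t$. Then
$$\|\Delta_t\|^2\le4|\mathcal V_{t-1}\cap B_t|+4ne^{-\delta R^2}.$$
If $i\notin\mathcal D(B_t)\cup(\mathcal V_{t-1}\cap B_t)$, then $\eta_iv_{t,i}\ge0$. For such $i$, on $\mathcal A_t$, (3) gives
$$\eta_i\langle\theta_t,y_i\rangle\ge(1-\delta/4)R^2-(1-\delta)R^2-|(W\Delta_t)_i|/b .$$
So $i\in\mathcal V_t$ requires $|(W\Delta_t)_i|>\delta bR^2/2$. At most $36\|\Delta_t\|^2/(\delta p\lambda)^2$ indices have this property. Hence, on $\mathcal A_t$,
$$|\mathcal V_t|\le(1+o(1))\,|\mathcal V_{t-1}\cap B_t|+|\mathcal D(B_t)|+n^{-2}.$$

The minibatch $B_t$ is independent of $(\mathcal V_{t-1},\mathcal A_{t-1})$. By Lemma 7, the numbers $N_t=\mathbb E[|\mathcal V_t|1_{\mathcal A_t}]$ satisfy
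$$N_t\le\frac{1+p}2N_{t-1}+ne^{-(1-2\epsilon/3)p\lambda^2/2}+n^{-2}.$$
For $C_p$ large enough, $N_{k_\star}\le C\big(ne^{-(1-2\epsilon/3)p\lambda^2/2}+n^{-2}\big)$. Since $|\mathcal V_{k_\star}|$ is an integer, Markov's inequality gives
$$\mathbb P\Big(|\mathcal V_{k_\star}|>ne^{-(1-\epsilon)p\lambda^2/2}\Big)\le\mathbb P(\mathcal A_{k_\star}^c)+Ce^{-\epsilon p\lambda^2/6}+Cn^{-2}\to0 .$$
Outside $\mathcal V_{k_\star}$, the margin of the actual algorithm is at least $\delta R^2/4-o(1)\ge3\log d$. Both claims of Theorem 2 follow. ∎

## 9 Proof of Theorem 3

A local minimizer of $F$ satisfies $\theta=\bar s(\theta)$, so $\|\theta\|\le\sqrt{2d}$. It also satisfies $\nabla^2F(\theta)\succeq0$, which forces $\operatorname{sech}^2\langle\theta,y_i\rangle\le n/\|y_i\|^2=o(1)$ for all $i$. It is therefore decided, which proves the last claim of the theorem.

As in Section 7.2, take $\eta=\mathbf 1$, so that $u_i\in[R/2,2R]$. Write $\theta_k=\mu_k\theta_\star+\zeta_k$ with $\zeta_k\perp\theta_\star$, and set $\chi_{k,i}=(u_i/R)\tanh\langle\theta_k,y_i\rangle$. Then
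$$\langle\theta_k,y_i\rangle=Ru_i\mu_k+\langle\zeta_k,x_i\rangle,\qquad\mu_{k+1}=(1-\gamma)\mu_k+\frac\gamma b\sum_{i\in B_{k+1}}\chi_{k,i}.$$
By convexity, $\|\theta_k\|\le2\sqrt d$ for all $k$.

### 9.1 Compression of the iterates

Let $J=\lceil3\log d/\gamma\rceil$ and $N=bJ=O(m\log n)$. For $k\ge J$, unrolling the last $J$ steps gives
$$\langle\theta_k,y_i\rangle=Ru_i\mu_k+\langle\zeta'_k,x_i\rangle+O(d^{-2}),\qquad\zeta'_k=\sum_{j=1}^Nw_jq_jx_{I_j}.\tag{18}$$
Here $j$ ranges over the draws in steps $k-J+1,\dots,k$. The index drawn is $I_j$, and $q_j\in[-1,1]$ is the soft label it received. The deterministic weights satisfy $0\le w_j\le1/m$ and $\sum_jw_j\le1$.

Set
$$\sigma=3\sqrt{d/m},\qquad\Lambda=R^2/\sigma\ge\tfrac13\log^3n,\qquad\delta_n=C\sqrt{N\log n/n}.$$
Since $m=O(\sqrt n)$, we have both $\delta_n=O(n^{-1/4}\log n)$ and $\delta_n=O(m^{-1/2}\log n)$. The following hold w.h.p.

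**(G1)** Up to step $k_\star$, no index is drawn five times within $5J$ consecutive steps.

The failure probability is at most $bk_\star(5N/n)^4=o(1)$. As long as (G1) has not been violated, $\|\zeta'_k\|^2\le2d\cdot4\sum_jw_j^2\le\sigma^2$.

**(G2)** For all $i\ne i'$ and $J\le k\le k_\star$,
$$|\langle x_i,x_{i'}\rangle|\le C\sqrt{d\log n},\qquad\Big|\sum_{j:I_j\ne i}w_j\langle x_{I_j},x_i\rangle\Big|\le C\sigma\sqrt{\log n}.$$

To see this, condition on draws satisfying (G1) and on $x_i$ with $\|x_i\|^2\le2d$. The two quantities are then centered Gaussian, with variances at most $2d$ and $\sigma^2$. A union bound applies.

**(G3)** For every $\mu\in\mathbb R$ and every $\zeta$ in the span of at most $N$ of the vectors $x_i$,
$$\Big|\frac1n\sum_i\Big[\phi_i\big(Ru_i\mu+\langle\zeta,x_i\rangle\big)-\mathbb E_Z\,\phi_i\big(Ru_i\mu+\|\zeta\|Z\big)\Big]\Big|\le\delta_n .$$
This holds both for $\phi_i=(u_i/R)\tanh$ and for $\phi_i=1_{(-\infty,a]}$ with any $a\in\mathbb R$.

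To prove it, fix a set of $N$ indices, and condition on $u$ and on the corresponding $x_i$. The other $x_i$ remain independent standard Gaussians. The functions involved are monotone transforms of a linear space of dimension at most $N+2$, so their pseudo-dimension is $O(N)$. Apply Lemma 5(a) with $x=2\sqrt{N\log n}$ and take a union bound over the at most $n^N$ sets. The conditioned indices contribute $O(N/n)$.

From now on, fix data satisfying $\mathcal R$ and (G3).

### 9.2 The iterates remain decided

Suppose $\theta_k$ is decided, and let $\mathcal I=\{i:|\langle\theta_k,y_i\rangle|\ge1\}$. With probability at least $1-(3/4)^b$, the next minibatch contains a draw in $\mathcal I$. Condition on the position of the first such draw and on all the other draws. Its value $i$ is uniform on $\mathcal I$, and $\theta_{k+1}=\theta'+\bar s_i(\theta_k)/m$ for a fixed $\theta'$.

Suppose two values $i\ne i'$ both gave an undecided iterate. The difference $(\bar s_i(\theta_k)-\bar s_{i'}(\theta_k))/m$ would then have inner product in $(-2,2)$ with more than half of the observations. Its component orthogonal to $\theta_\star$ lies in the span of $x_i,x_{i'}$ and has norm at least $c\sqrt d/m\to\infty$. By (G3), that proportion is $o(1)$, a contradiction.

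Thus $\theta_{k+1}$ is undecided with probability at most $(3/4)^b+4/n$. Since $k_\star\le n/\log n+1$, w.h.p. all iterates up to time $k_\star$ are decided.

### 9.3 Escape

Let $\ell$ be a random variable with distribution function $(1+\tanh)/2$, independent of $Z$. Its variance is less than $1$. For $x\ge0$ and $0\le\sigma'\le\sigma$,
$$\mathbb E\tanh(x+\sigma'Z)=\mathbb P(|\ell+\sigma'Z|\le x)\ge\min\big(x/(4\sigma),\,1/2\big).$$
Indeed, the middle expression is concave in $x$, because $\ell+\sigma'Z$ has a symmetric log-concave density. It is at least $1/2$ at $x=2\sigma$ by Chebyshev's inequality.

Let $k\ge J$. Suppose that $\theta_k$ is decided, $|\mu_k|\le1/8$, and (G1) has not been violated. Set $\bar\chi_k=n^{-1}\sum_i\chi_{k,i}$. By (18), (G3) and the last display,
$$\mu_k(\bar\chi_k-\mu_k)\ge|\mu_k|\Big(\min\big(\Lambda|\mu_k|/32,\ 1/8\big)-2\delta_n\Big)\ge-32\delta_n^2/\Lambda .$$
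At least a quarter of the indices have $|\chi_{k,i}|\ge\frac12\tanh1$, and hence $|\chi_{k,i}-\mu_k|\ge1/4$. Conditionally on the past, it follows that
$$\mathbb E[\mu_{k+1}^2]-\mu_k^2\ \ge\ 2\gamma\mu_k(\bar\chi_k-\mu_k)+\frac{\gamma^2}{bn}\sum_i(\chi_{k,i}-\mu_k)^2\ \ge\ \frac\gamma m\Big(\frac1{64}-\frac{64m\delta_n^2}\Lambda\Big).$$
Since $m\delta_n^2=O(\log^2n)=o(\Lambda)$, this drift is at least $\gamma/(100m)$.

Start at time $J$ and stop when one of the three suppositions fails. A step from $|\mu_k|\le1/8$ gives $|\mu_{k+1}|\le2$. By optional stopping, the expected duration is at most $400m/\gamma=400m^2/b=o(k_\star)$. Also $J=o(k_\star)$. Hence w.h.p. the first time $k_1\ge J$ with $|\mu_{k_1}|>1/8$ satisfies $k_1\le k_\star/2$. The recursion is odd in $\theta$, so we may assume $\mu_{k_1}>1/8$.

### 9.4 Exact recovery

Call $i$ *bad at time $k$* if $\langle\theta_k,y_i\rangle\le R^2/64$. A draw at step $k+1$ is bad if its index is bad at time $k$.

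Let $k_2$ be the first time after $k_1$ at which $\mu_k<1/16$ or (G1) is violated. For $k_1\le k<k_2$ we have $Ru_i\mu_k\ge R^2/32$. By (18) and (G3), the proportion of bad indices is then at most $\delta_n+\mathbb P(Z\ge\Lambda/65)\le2\delta_n$.

By the Chernoff bound, w.h.p. any $J$ or fewer consecutive steps between $k_1+1$ and $\min(k_2,k_\star)$ contain at most $C(\delta_nN+\log n)$ bad draws. Their total weight is at most
$$\delta'_n=C(\delta_nN+\log n)/m,$$
which is both $o(1)$ and $O(m^{-1/2}\log^2n)$.

For $k_1\le k\le\min(k_2,k_\star)$, the number $\mu_k$ is a convex combination of $\mu_{k_1}$ and the values $\chi$ drawn since $k_1$. Bad draws have $\chi\ge-2$, and the others have $\chi\ge1/3$. Draws more than $J$ steps old have total weight at most $d^{-3}$. Hence $\mu_k\ge1/8-o(1)$, and so $k_2>k_\star$ on (G1).

Now let $k_1+J\le k\le k_\star$. In (18), we have $\sum_jw_j(1-q_j)\le2\delta'_n+2e^{-R^2/32}\le3\delta_n'$. So (G2) gives, for every $i$,
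$$\Big|\sum_{j:I_j\ne i}w_jq_j\langle x_{I_j},x_i\rangle\Big|\le C\sigma\sqrt{\log n}+C\delta'_n\sqrt{d\log n}=O(\sigma\log^{5/2}n)=o(R^2).$$
Therefore
$$\langle\theta_k,y_i\rangle\ge\frac{R^2}{32}-o(R^2)+\|x_i\|^2\sum_{j:I_j=i}w_jq_j .$$
An index can thus be bad at time $k$ only if it was drawn with a negative label at some step $l\in\{k-J+1,\dots,k\}$. In that case it was already bad at time $l-1$.

Suppose some index were bad at time $k_\star\ge k_1+5J$. Applying this implication five times would produce five draws of that index within $5J$ steps, contradicting (G1). Hence $\theta_{k_\star}\in\mathcal C_\eta(R^2/64)\subset\mathcal C_\eta(3\log d)$. ∎
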